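\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\DeclareMathOperator{\med}{med}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Unique Optimal Staircase for Isotonic Calibration under Strictly Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the best monotone calibration under strictly convex losses is a unique staircase, in which every stair sits at the minimizer of its own total loss. The proof has one step. Whenever the pool-adjacent-violators procedure joins two groups, we replace the two values of an arbitrary competitor by a median of three numbers, and any change lowers its loss. This step settles existence, uniqueness, the stair values and the correctness of every joining order at once. It uses no derivatives, compactness, optimality conditions or min-max formulas. The correctness of the offline, online and anytime algorithms follows from it.
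\end{abstract}

\section{Introduction}

\subsection{Calibration}
A score that ranks samples well can still be a poor numerical estimate. Calibration corrects it with a map fitted to data, such as a sigmoid \cite{platt}, a histogram \cite{ze01} or an arbitrary nondecreasing function \cite{ze02}. The last choice is isotonic regression.

Gokcesu and Gokcesu \cite{gg} study this choice when each sample has its own strictly convex loss. Their main result (Theorem 3 of \cite{gg}, with the uniqueness asserted in its abstract) says that the optimal map is a unique staircase, whose stairs minimize the summed losses of their samples. Their algorithms find it by joining adjacent groups whose minimizers are out of order. Both the result and the procedure, known as pool-adjacent-violators (PAV), have roots in the 1950s \cite{ayer,eeden}. We first recall how they have been proved.

\subsection{Perturbation of a Minimizer}
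The proof in \cite{gg} assumes that a minimizer exists. It examines six orderings of four numbers to show that the minimizer cannot separate two violating samples, and then passes from samples to groups.

The shortest complete route that we know is of the same kind and has four parts. Compactness gives existence, and strict convexity along a segment gives uniqueness. Shifting one stair identifies its value, and perturbing a violating pair justifies a join. A concise account with this outline, for the square error, is in \cite[Secs.~2 and 3.1]{hmd}.

\subsection{Optimality of Subproblems}
A second approach maintains that the isotonic problem restricted to each group has a constant solution. Convex losses are treated in \cite{bcu,ao}. Br\"ummer and du Preez \cite{bp} give a version for proper scoring rules that rests on unimodality. It uses inequalities for the prefixes and suffixes of a group, two auxiliary constrained problems and a pooling theorem with three cases, and it imports uniqueness from \cite{ayer}. Yu and Xing \cite{yx} determine the exact condition under which a generalized PAV is correct.

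\subsection{Characterizations and Recursions}
A third approach describes the solutions through optimality conditions, level sets and min-max formulas \cite{md,jmz,cg}. It requires more machinery, but it also covers nonunique solutions and, in \cite{jmz,cg}, partial orders. Dynamic programming \cite{rote} avoids the joins and leads to a different algorithm.

\subsection{Contributions and Organization}
Our contribution is the proof. We apply the exchange step to every feasible vector, and we choose the step so that it closes the gap between two groups completely. The four parts above then become a single inequality, and no property of the inside of a group has to be maintained.

The ingredients have precedents. PAV and the use of unimodality are classical \cite{ayer,eeden,bp}. Our median is a single formula for the replacements listed case by case in \cite[Lemma~4]{gg}, and we claim no priority for so elementary an inequality. A competitor is also deformed into the optimum in \cite[Proposition~4.2]{md}, under prefix and suffix conditions that must be verified separately. Our deformation follows the joins of the algorithm, which makes such conditions unnecessary.

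Section~\ref{sec:strict} contains the whole proof. Sections~\ref{sec:exact} and~\ref{sec:anytime} apply it to the algorithms of \cite{gg}, and Section~\ref{sec:conc} concludes.

\section{The Optimum for Strictly Convex Losses is a Unique Staircase}\label{sec:strict}
In this section, we construct a staircase and compare it directly with every other monotone transform.

\subsection{Problem Definition}
Each sample $n\in\{1,\ldots,N\}$ comes with
\begin{enumerate}
\item a score $x_n\in\Rb$, indexed so that $x_1\leq\cdots\leq x_N$;
\item a strictly convex loss $l_n:\R\to\R$, which need not be differentiable or attain its infimum;
\item a calibrated value $z_n=C(x_n)\in\R$, where $C$ is a nondecreasing map to be chosen.
\end{enumerate}

\begin{definition}\label{def:problem}
A vector $z\in\R^N$ is \emph{feasible} if $z_n\leq z_m$ whenever $x_n\leq x_m$. The calibration problem is to minimize
\[
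F(z)=\sum_{n=1}^N l_n(z_n)
\]
over the feasible vectors.
\end{definition}

The feasible vectors are exactly the value lists of the maps $C$, since each one extends to a nondecreasing step function. The loss does not depend on $C$ away from the scores, so uniqueness always refers to $z$.

We use one standard property of a strictly convex $L:\R\to\R$. There is a point $y\in\Rb$ such that, for real $s$ and $t$,
\begin{equation}\label{eq:valley}
L(t)<L(s)\quad\text{if}\quad s<t\leq y\ \text{ or }\ y\leq t<s.
\end{equation}
Indeed, $L(b)<\max\{L(a),L(c)\}$ for $a<b<c$. So if $L(a)\leq L(b)$ for some $a<b$, then $L$ is strictly increasing on $[b,\infty)$. Take $y$ to be the infimum of all such $b$, with $\inf\emptyset=+\infty$; continuity covers $t=y$. We call $y$ the \emph{minimizer} of $L$, even when it is infinite.

\subsection{Construction of the Staircase}
We partition the samples into consecutive \emph{groups}, numbered from left to right. The loss $L_i$ of group $i$ is the sum of the losses of its samples. It is strictly convex, and $y_i$ denotes its minimizer. A \emph{run} of PAV is the following.
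\begin{enumerate}
\item Form one group for each distinct score.
\item While $y_i\geq y_{i+1}$ for some $i$, pick any such $i$ and join the groups $i$ and $i+1$.
\item Set $z^*_n=y_i$ for each sample $n$ of each final group $i$.
\end{enumerate}
A run makes at most $N-1$ joins, and its $I$ final groups satisfy $y_1<\cdots<y_I$.

\subsection{Optimality of the Staircase}
For $u\leq v$, the median $\med(u,y,v)$ is the point $y$ clipped to the interval $[u,v]$.

\begin{lemma}\label{thm:join}
Let $y_i\geq y_{i+1}$, and let a feasible $z$ take the constant values $u$ and $v$ on the groups $i$ and $i+1$. Replace both values by
\[
\theta=\med(u,y_i,v).
\]
The new vector is feasible, and it either equals $z$ or has a strictly smaller loss.
\begin{proof}
It is feasible because $u\leq\theta\leq v$. By \eqref{eq:valley},
\begin{align*}
\theta\neq u&\ \Rightarrow\ u<\theta\leq y_i\ \Rightarrow\ L_i(\theta)<L_i(u),\\
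\theta\neq v&\ \Rightarrow\ y_{i+1}\leq y_i\leq\theta<v\ \Rightarrow\ L_{i+1}(\theta)<L_{i+1}(v).
\end{align*}
No other term of $F$ changes.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:main}
Let $z^*$ be the output of any run. If $z^*$ is finite, it is the unique solution of the problem in Definition~\ref{def:problem}. Otherwise, the problem has no solution.

In particular, all optimal transforms $C^*$ agree on the scores, where they form the staircase
\[
C^*(x_n)=y_i\ \text{ for $n$ in group $i$},\qquad y_1<\cdots<y_I.
\]
\begin{proof}
Take any feasible $z$. It is constant on each initial group. Apply Lemma~\ref{thm:join} at every join of the run, so that the vector stays constant on each current group. We end with a feasible $w$ that has a single value $w_i$ on each final group $i$, and either $w=z$ or $F(w)<F(z)$.

If $z^*$ is finite, it is feasible, and
\[
F(z)\geq F(w)=\sum_{i=1}^I L_i(w_i)\geq\sum_{i=1}^I L_i(y_i)=F(z^*),
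\]
with equality throughout only if $z=w=z^*$.

Otherwise, $y_1=-\infty$ or $y_I=+\infty$. Lowering $w_1$ or raising $w_I$, respectively, keeps $w$ feasible and strictly reduces its loss. Hence $z$ is not optimal.
\end{proof}
\end{theorem}

This completes the proof of the main result. Theorems 1 and 2 of \cite{gg} are the case $l_n(t)=\alpha_n(t-b_n)^2$ with $\alpha_n>0$, where $y_i$ is the weighted mean of the targets $b_n$ in group $i$.

\begin{example}
Take the square error with the targets $44,52,18,14$, which open the example of \cite{gg}. One run forms the groups $\{2,3\}$, $\{1,2,3\}$ and $\{1,2,3,4\}$, with minimizers $35$, $38$ and $32$. The proof treats the competitor $(10,20,40,50)$ as follows.
\[
\begin{array}{lcc}
\text{step}&\text{vector}&F\\\hline
\text{start}&(10,20,40,50)&3960\\
\med(20,52,40)&(10,40,40,50)&3080\\
\med(10,44,40)&(40,40,40,50)&1940\\
\med(40,38,50)&(40,40,40,40)&1320\\
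\text{final comparison}&(32,32,32,32)&1064
\end{array}
\]
\end{example}

\begin{remark}
Convexity entered only through \eqref{eq:valley}. We may therefore replace $\R$ by an interval $J\subseteq\Rb$ and allow the loss $+\infty$ at its endpoints, provided that each group loss satisfies \eqref{eq:valley} on $J$ with some $y\in J$. The same proof, applied to the competitors of finite loss, shows that $z^*$ is the unique solution.

This covers the log-loss on $[0,1]$. It also covers calibrated values in $\Rb$, for strictly convex losses that are bounded below and extended by their limits. Some such restriction is needed once infinite values are allowed. For $x_1<x_2$, $l_1(t)=e^t+t$ and $l_2(t)=t^2$, every vector $(-\infty,s)$ with $s\in\R$ has loss $-\infty$.
\end{remark}

\section{Offline and Online Algorithms Find the Optimal Staircase}\label{sec:exact}
Theorem~\ref{thm:main} holds for every run. To verify an algorithm, we only need to check that its joins form a run. Throughout, samples with tied scores enter together as one group.

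\begin{proposition}\label{thm:between}
The minimizer of a joined group lies between the minimizers of its two parts. In particular, a solution exists whenever the initial groups have finite minimizers.
\begin{proof}
Both losses strictly decrease to the left of the smaller minimizer and strictly increase to the right of the larger one. So does their sum.
\end{proof}
\end{proposition}

\subsection{Offline Algorithm}
The offline algorithm of \cite{gg} joins a whole chain $y_i\geq\cdots\geq y_j$ at once. Perform these joins from left to right. By Proposition~\ref{thm:between}, the union of the groups $i,\ldots,k$ has a minimizer of at least $y_k\geq y_{k+1}$ for each $k<j$. Every join is thus permitted, and the algorithm is a run.

\subsection{Online Algorithm}
The online algorithm receives the scores in increasing order. It appends each new group, and joins the last two groups for as long as they violate the order. Once an arrival is processed, the joins made so far form a run on the samples seen so far, and Theorem~\ref{thm:main} applies to them.

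In total, there are $O(N)$ comparisons and at most $2N-1$ group minimizations. For the weighted square error, each minimization takes constant time if the groups store their total weights and means.

\section{Anytime Algorithm Brackets the Optimal Staircase}\label{sec:anytime}
The anytime algorithm of \cite{gg} replaces exact minimization by bisection; a related scaling method appears in \cite{ao}. Assume here that the losses are differentiable and that the initial minimizers lie in a finite interval $[B,A]$ with $B<A$. Each group keeps a bracket $[B_i,A_i]$, initially $[B,A]$. A round has three steps.
\begin{enumerate}
\item For each group, let $C_i=(A_i+B_i)/2$ and $D_i=-L_i'(C_i)$.
\item While two adjacent groups share a bracket and have $D_i\geq0\geq D_{i+1}$, join them, keeping the bracket and adding their $D$ values.
\item Set $B_i=C_i$ if $D_i\geq0$, and set $A_i=C_i$ if $D_i\leq0$.
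\end{enumerate}
Parts (a) and (b) below recover Theorem 4 of \cite{gg}. Part (c) relates the brackets to the optimum.

\begin{theorem}
After round $k\geq1$, with $\delta=2^{-k}(A-B)$, the following hold.
\begin{enumerate}
\item[(a)] Each bracket is a cell $[B+(m-1)\delta,B+m\delta]$ or a point $B+m\delta$, where $m\in\{1,\ldots,2^k\}$. A point has $D_i=0$. A cell has $D_i<0$ for odd $m$ and $D_i>0$ for even $m$.
\item[(b)] Both $B_i$ and $A_i$ are nondecreasing in $i$.
\item[(c)] The solution $z^*$ is constant on each group $i$, with a value in $[B_i,A_i]$.
\end{enumerate}
\begin{proof}
The sign of $D_i$ is that of $y_i-C_i$. Hence every join has $y_i\geq C_i\geq y_{i+1}$, and the new minimizer stays in the shared bracket by Proposition~\ref{thm:between}. Step 3 keeps the lower half, the midpoint or the upper half according as $D_i$ is negative, zero or positive. This preserves $y_i\in[B_i,A_i]$ and gives (a).

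We prove (b) by induction on the rounds. Distinct adjacent brackets are ordered cells or points of one grid, so $A_i\leq B_{i+1}$, and shrinking preserves this. Equal adjacent brackets have $D_i<0$ or $D_{i+1}>0$ after Step 2. The left group then keeps the lower half, or the right group keeps the upper half, and the order is again preserved.

For (c), the joins made so far can be completed to a run. By Theorem~\ref{thm:main} and Proposition~\ref{thm:between}, the solution exists and has a single value $s_i$ on each current group $i$. Replace every $s_i$ by $\med(B_i,s_i,A_i)$. The result is feasible by (b), since the median is nondecreasing in each argument. A value that changes moves toward $y_i$ without passing it, which lowers the loss by \eqref{eq:valley}. As $z^*$ is optimal, no value changes.
\end{proof}
\end{theorem}

Thus, after $O(kN)$ derivative evaluations, the bracket midpoints give a monotone calibration that is within $2^{-k-1}(A-B)$ of the optimum at every sample.

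\section{Conclusion}\label{sec:conc}
We have proved the staircase theorem for strictly convex losses by carrying an arbitrary competitor through the joins of PAV, with one median per join. The same comparison decides whether an optimum exists, identifies its stairs, and shows that it is unique and independent of the joining order. The offline and online algorithms are particular runs, and the anytime algorithm is a partial run whose brackets contain the optimal values.

\end{document}
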